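# Quantile-based MANOVA with two observations per group: Finite-sample tests and the detection boundary in large factorial designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based MANOVA is justified by asymptotics in which a few groups become large. Higher-way layouts usually have the opposite shape. We consider $k$ independent groups of $m\ge2$ i.i.d. observation vectors and assume only that the marginal distributions are continuous. Effects are measured by a scale-free noncentrality, built from the squared errors in the quantile levels under the best fitting null model. For hierarchical hypotheses with $\nu$ free parameters per endpoint, in complete factorial designs with a fixed number of factors, we prove that the detection boundary is

$$
\sqrt{k/D}+\nu+\nu^{3/4}(k/m)^{1/4}
$$

up to logarithmic factors. Here $D$ is an effective number of independent endpoints. The boundary is attained by a test which keeps its level at every sample size, for all continuous marginals and all copulas, and which does not use $D$. For one endpoint, the rate of the Gaussian $F$-test is therefore attainable if and only if $\nu^2\lesssim k$ and $\nu^3\lesssim km$, again up to logarithms. We also determine the corresponding estimation rate up to a logarithm. For interactions in two-way layouts, we give a linear programming test with a slower guaranteed rate.

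**Keywords:** Factorial Designs; Heteroscedasticity; Large Number of Factor Levels; Marginal Quantiles; Minimax Testing; Nonparametric Inference

## 1 Introduction

Factorial experiments gain groups much faster than replicates. Crossing twenty genotypes with twenty environments produces four hundred groups, and each of them may contain only two or three plants. If the endpoints are skewed or heavy-tailed, it is natural to ask whether their medians follow an additive model.

Heteroscedastic procedures for quantiles were developed by Chung and Romano (2013) for one-way layouts and by Ditzhaus, Fried and Pauly (2021) for general factorial designs. Baumeister, Ditzhaus and Pauly (2022) extended the latter to vectors of marginal quantiles. Their method, QMANOVA, is the starting point of this paper.

All these results keep the number of groups fixed, let every group grow, and require positive densities at the quantiles. In small groups the densities cannot be estimated, and sample quantiles are biased by amounts that depend on the unknown shapes. For example, the median of three standard exponential variables has expectation $5/6$ instead of $\log2$. A theory for many small groups is available for means (Akritas and Papadatos, 2004; Wang and Akritas, 2011), where this bias does not arise.

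We therefore ask whether factorial hypotheses about quantiles can be tested

i) at a guaranteed level, from two observations per group onwards,

ii) for arbitrary continuous marginals, whose scales and shapes may differ between groups,

iii) under arbitrary dependence between the endpoints,

iv) with the best possible order of power.

We give a test satisfying i)–iii) for every linear between-group hypothesis. For hierarchical hypotheses in balanced complete designs with a fixed number of factors, it also satisfies iv) up to logarithmic factors.

The detection boundary, displayed in the abstract, has three terms. The first is present even if the null quantiles are known. The other two are the cost of the $\nu$ nuisance parameters. When $m<k/\nu$, the larger of these is $\nu^{3/4}(k/m)^{1/4}$. Our lower bound traces it to a small, unidentified fraction of groups that are unusually concentrated near their quantiles. For instance, detecting an interaction in an $a\times a$ layout with two replicates requires a noncentrality of about $a^{5/4}$, whereas order $a$ suffices for homoscedastic normal data.

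The closest earlier work is finite-sample sign inference for quantile regression (Chernozhukov, Hansen and Jansson, 2009; Coudin and Dufour, 2009). It obtains validity by projecting a pivotal statistic, and we use the same principle. Our contribution concerns power. Horowitz and Spokoiny (2002) constructed rate-optimal lack-of-fit tests for median regression, with a null model of fixed dimension, smooth alternatives and conditions on the error densities. Recent work on quantile regression with many fixed effects addresses slope coefficients (Chiang, Galvao, Wei and Wu, 2026). Einmahl and He (2026) use groups of heterogeneous data for inference on a quantile of the pooled distribution. To our knowledge, the detection boundary under i)–iii) has not been determined before.

Section 2 fixes the model and the effect measure. Section 3 constructs the test and establishes its optimality, followed by results on estimation and computation. Section 4 evaluates the boundary in standard layouts, and Section 5 discusses what remains open. All proofs are in the appendix.

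## 2 Motivation and Set-Up

We observe mutually independent vectors

$$
\mathbf X_{ij}=(X_{ij1},\dots,X_{ijd})'\sim P_i,\qquad i\in\{1,\dots,k\},\ j\in\{1,\dots,m\},
$$

where $k,m\ge2$. The total sample size is $n=km$, and $F_{i\ell}$ is the distribution function of $X_{i1\ell}$. The following assumption is in force throughout.

**Assumption 1.** All $F_{i\ell}$ are continuous.

Let $\mathcal P$ be the set of all such $P=(P_1,\dots,P_k)$. Fix a quantile level $p\in(0,1)$, a significance level $\alpha\in(0,1/2)$ and a linear subspace $V\subset\mathbb R^k$ of dimension $\nu\ge1$. We test

$$
\mathcal H_0:\quad\text{for every }\ell\text{ there is }\theta^0_\ell\in V\text{ with }F_{i\ell}(\theta^0_{i\ell})=p\text{ for all }i.
$$

If $V$ is the kernel of a contrast matrix $\mathbf H$, this hypothesis contains the QMANOVA hypothesis $(\mathbf H\otimes\mathbf I_d)\mathbf q=\mathbf 0$ on the vector $\mathbf q$ of marginal quantiles. The two agree when the quantiles are unique.

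The upper bounds in Theorems 3 and 6 hold for every $V$. The lower bounds concern the following class.

**Assumption 2.** The groups are the level combinations of $K$ factors with $a_1,\dots,a_K\ge2$ levels. Moreover, $V=\sum_{S\in\mathcal S}V_S$ for a nonempty family $\mathcal S$ of proper subsets of $\{1,\dots,K\}$. Here $V_S$ consists of the vectors that depend only on the factors in $S$.

These are the hierarchical hypotheses. They include equality of all groups, additivity, absence of all interactions above a given order, and absence of any effect of a factor.

The scales of the groups are unrestricted, so we measure effects on the probability scale. For $\theta\in\mathbb R^k$, put

$$
\lambda_\ell(\theta)=m\sum_{i=1}^k\{F_{i\ell}(\theta_i)-p\}^2,
\qquad
\lambda(P)=\frac1d\sum_{\ell=1}^d\inf_{\theta\in V}\lambda_\ell(\theta).
\tag{1}
$$

Thus $\lambda(P)/n$ is the mean squared error of the quantile levels under the best fitting null model. This loss is also used to assess conditional coverage (Kiyani, Pappas and Hassani, 2024). For smooth distributions and $\theta_i$ near the quantile $q_{i\ell}$, we have $F_{i\ell}(\theta_i)-p\approx f_{i\ell}(q_{i\ell})(\theta_i-q_{i\ell})$. In that situation $\lambda(P)/\{p(1-p)\}$ approximates the noncentrality of the univariate Wald test, averaged over the endpoints.

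To quantify dependence, let $\Gamma_i(t)$ be the covariance matrix of $(\mathbf 1\{X_{i1\ell}\le t_\ell\})_{\ell\le d}$ for $t\in\mathbb R^d$. For $D\in\{1,\dots,d\}$, define

$$
\mathcal P_D=\Big\{P\in\mathcal P:\ \operatorname{tr}\{\Gamma_i(t)^2\}\le d^2/D\ \text{ for all }i,t\Big\}.
$$

We have $\mathcal P_1=\mathcal P$, and distributions with independent endpoints belong to $\mathcal P_d$. Singular covariance matrices are allowed.

The *detection boundary* $\lambda_{\rm crit}$ is the infimum of all $t>0$ for which some test has

- rejection probability at most $\alpha$ for every $P\in\mathcal P$ satisfying $\mathcal H_0$, and
- power at least $1-\alpha$ for every $P\in\mathcal P_D$ with $\lambda(P)\ge t$.

Finally, we abbreviate

$$
\psi(x)=x+x^{3/4}(k/m)^{1/4},\qquad L=\nu\log n+\log d.
$$

## 3 Statistical Methods

### 3.1 Construction of the Test

Define the centred signs and their group sums by

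$$
s_{ij\ell}(t)=\mathbf 1\{X_{ij\ell}\le t\}-p,\qquad S_{i\ell}(t)=\sum_{j=1}^m s_{ij\ell}(t).
$$

Since $m\ge2$, the quantity $\lambda_\ell(\theta)$ has the unbiased estimator

$$
U_\ell(\theta)=\frac1{m-1}\sum_{i=1}^k\sum_{j\ne j'}s_{ij\ell}(\theta_i)\,s_{ij'\ell}(\theta_i).
$$

Off-diagonal products of this kind are familiar from Zheng (1998) and Chen and Qin (2010).

Minimizing $U_\ell$ over $V$ eliminates the nuisance parameter, but it also fits noise. To limit this effect, we first restrict $\theta$ to a confidence set, in the manner of Berger and Boos (1994). We use the imbalance

$$
B_\ell(\theta)=\max_{v\in V}\sum_{i=1}^k\operatorname{sgn}(v_i)S_{i\ell}(\theta_i),
$$

a variant of the regression depth of Rousseeuw and Hubert (1999). Set

$$
w=\Big[\frac n2\big\{\nu\log(2k+1)+\log(3d/\alpha)\big\}\Big]^{1/2},
\qquad
\mathcal C_\ell=\{\theta\in V:B_\ell(\theta)\le w\}.
$$

The reason for this choice is the following bound. Let $N_\ell(\theta,\theta')$ be the number of observations whose signs differ at $\theta$ and $\theta'$. For $\theta,\theta'\in V$, monotonicity of the signs and $\pm(\theta-\theta')\in V$ give

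$$
N_\ell(\theta,\theta')=\sum_i\operatorname{sgn}(\theta_i-\theta_i')\{S_{i\ell}(\theta_i)-S_{i\ell}(\theta_i')\}
\le B_\ell(\theta)+B_\ell(\theta').
\tag{2}
$$

Any two members of $\mathcal C_\ell$ are thus separated by at most $2w$ observations, whatever the densities are.

For $\Theta=(\theta_1,\dots,\theta_d)\in V^d$, put

$$
h_{ijj'}(\Theta)=\frac1d\sum_\ell s_{ij\ell}(\theta_{i\ell})s_{ij'\ell}(\theta_{i\ell}),
\qquad
\hat\sigma^2(\Theta)=\sum_i\frac1{m(m-1)}\sum_{j\ne j'}h_{ijj'}(\Theta)^2.
$$

The test $\varphi$ rejects if some $\mathcal C_\ell$ is empty. Otherwise, let $\hat\theta_\ell$ minimize $U_\ell$ over $\mathcal C_\ell$. The minimum exists because $U_\ell$ takes finitely many values, and any measurable choice of minimizer may be used. With $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_d)$ and $\tau=\sqrt{3/\alpha}$, the test then rejects if

$$
T:=\frac1d\sum_\ell U_\ell(\hat\theta_\ell)>2\tau\Big\{\hat\sigma(\hat\Theta)+2\sqrt{2w/m}+\tau\Big\}.
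\tag{3}
$$

**Theorem 3.** *Let Assumption 1 hold and let $V$ be arbitrary.*

*i) Under $\mathcal H_0$, the test $\varphi$ rejects with probability at most $\alpha$.*

*ii) There is a constant $C$, depending only on $\alpha$, such that $\varphi$ has power at least $1-\alpha$ whenever, for some $D$,*

$$
P\in\mathcal P_D\qquad\text{and}\qquad\lambda(P)\ge C\big\{\sqrt{k/D}+\psi(L)\big\}.
$$

The exponent $3/4$ can be read off from (2). Ignoring logarithms, about $\sqrt{n\nu}$ signs vary between two members of $\mathcal C_\ell$. They contribute a variance of order $\sqrt{n\nu}/m$ to the corresponding increment of $U_\ell$. Minimization over $\nu$ dimensions then costs $(\nu\sqrt{n\nu}/m)^{1/2}=\nu^{3/4}(k/m)^{1/4}$.

### 3.2 Optimality

One might hope to remove this cost by smoothing, bias correction or resampling. The next theorem shows that no method can gain more than logarithmic factors.

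**Theorem 4.** *Let Assumptions 1 and 2 hold and let $D\in\{1,\dots,d\}$. There is $c>0$, depending only on $\alpha,p,K$, with the following property. For every possibly randomized test of level $\alpha$ for $\mathcal H_0$, there is $P\in\mathcal P_D$ with*

$$
\lambda(P)\ge c\left\{\sqrt{k/D}+\frac{\psi(\nu)}{\log^5(2\nu D)}\right\}
$$

*at which the power is smaller than $1-\alpha$.*

Every marginal distribution used in the proof is supported on a bounded interval and has density at least $\min(p,1-p)/2$ there. The bound is therefore not caused by heavy tails or vanishing densities.

The construction hides a fraction $\eta\asymp\min\{1,(m\nu/k)^{1/4}\}$ of groups whose density is $1/\eta$ times larger on a short interval. If the quantiles fall inside this interval, the null hypothesis holds. If they are pushed just outside, it fails. We show that the hidden groups dominate the effect size while carrying no more information, in order of magnitude, than the other groups.

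This turns the problem into one of testing whether many parameters are all nonnegative. We then apply moment matching, following Lepski, Nemirovski and Spokoiny (1999), Juditsky and Nemirovski (2002), and Blanchard, Carpentier and Gutzeit (2018).

**Corollary 5.** *Under Assumptions 1 and 2, put $r=\sqrt{k/D}+\nu+\nu^{3/4}(k/m)^{1/4}$. With constants depending only on $\alpha,p,K$,*

$$
\frac{c\,r}{\log^5(nd)}\le\lambda_{\rm crit}\le C\,r\log(nd).
$$

*For $d=1$, we have $\lambda_{\rm crit}\le C\sqrt k$ if $(\nu\log n)^2\le k$ and $(\nu\log n)^3\le n$. Conversely, for $d=1$, the bound $\lambda_{\rm crit}\le A\sqrt k$ implies*

$$
\nu^2\le CA^2k\log^{10}n\qquad\text{and}\qquad\nu^3\le CA^4n\log^{20}n.
$$

Conditions of the form $\nu^3\ll n$, possibly with logarithms, are known to suffice for asymptotic normality of M-estimators (Huber, 1973; He and Shao, 2000). In the present problem, such a condition limits every test.

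The requirement $m\ge2$ cannot be dropped. For $m=1$, the first step of the proof of Theorem 4 shows that every level $\alpha$ test has power at most $\alpha$ at some $P$ with $\lambda(P)\ge cn$.

Exact balance is less important. If all group sizes lie between $m$ and $Mm$ for a fixed integer $M$, we can discard observations for the upper bound and add observations for the lower bound. Only the constants change.

### 3.3 Estimation under the Null Model

If the null model is retained, its fitted quantiles are of interest. The same rate governs their accuracy, and here the lower bound has no logarithmic loss. We take $d=1$ and define $\hat\theta_1$ as above with $\alpha=1/n$, setting $\hat\theta_1=0$ if $\mathcal C_1$ is empty.

**Theorem 6.** *Let Assumption 1 hold and let $d=1$.*

*i) For every $V$ and every $P$ satisfying $\mathcal H_0$, we have $E_P\lambda_1(\hat\theta_1)\le C\psi(\nu\log n)$, where $C$ is an absolute constant.*

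*ii) Under Assumption 2, every estimator $\tilde\theta$ with values in $\mathbb R^k$ satisfies*

$$
\sup_{P\in\mathcal H_0}E_P\lambda_1(\tilde\theta)\ge c\,\psi(\nu),
$$

*where $c>0$ depends only on $p$ and $K$.*

### 3.4 Computation and a Linear Programming Test

Suppose first that $V=V_S$, which covers the one-way layout and the hypothesis that a factor has no effect. Then $B_\ell$ and $U_\ell$ are sums over the $\nu$ level combinations of $S$. Each summand has at most $n/\nu+1$ relevant arguments. The partial sums of $B_\ell$ have the form $z_1+z_2pn/\nu$ with integers $|z_1|\le n$ and $|z_2|\le\nu$. Hence dynamic programming computes $\varphi$ in polynomial time.

For additivity in a crossed layout, we do not know a polynomial algorithm for $\varphi$. In the two-way case, however, ordinary quantile regression yields a valid test. Let $\check\theta_\ell$ minimize

$$
\sum_{i,j}\varrho_p(X_{ij\ell}-\theta_i)\quad\text{over }\theta\in V,
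\qquad \varrho_p(y)=y(p-\mathbf 1\{y<0\}).
$$

This is a linear program. The test $\varphi_{\rm LP}$ rejects if

$$
\frac1d\sum_\ell U_\ell(\check\theta_\ell)>8\sqrt{n(w+\nu)}+2\tau\sqrt k.
$$

**Theorem 7.** *Let Assumption 1 hold and let $V$ be the additive model in an $a_1\times a_2$ layout. Then $\varphi_{\rm LP}$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\lambda(P)\ge Cn^{3/4}L^{1/4}$, where $C$ depends only on $\alpha$.*

Thus interactions with $\lambda(P)/n$ bounded away from zero are eventually detected with power at least $1-\alpha$, uniformly over $\mathcal P$, provided that $m\min(a_1,a_2)/\log n\to\infty$ and $\log d=o(n)$.

## 4 Illustrative Layouts

For one homoscedastic normal endpoint, the $F$-test needs a noncentrality of order $\sqrt{k-\nu}$, and this order is optimal (cf. Baraud, 2002; Ingster and Suslina, 2003). Table 1 compares this benchmark with Corollary 5.

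| Layout | Hypothesis | $\nu$ | Gaussian benchmark | Quantile boundary |
|---|---|---|---|---|
| one-way | no group effect | $1$ | $k^{1/2}$ | $k^{1/2}$ |
| $a\times a$ | no effect of $A$ at any level of $B$ | $a$ | $a$ | $a+a^{5/4}m^{-1/4}$ |
| $a\times a$ | no interaction | $2a-1$ | $a$ | $a+a^{5/4}m^{-1/4}$ |
| $a\times a\times a$ | additivity | $3a-2$ | $a^{3/2}$ | $a^{3/2}$ |
| $a\times a\times a$ | no three-factor interaction | $3a^2-3a+1$ | $a^{3/2}$ | $a^2+a^{9/4}m^{-1/4}$ |

*Table 1: Required noncentrality for $d=1$, up to constants and logarithmic factors.*

In the one-way layout and for three-way additivity, two replicates already give the Gaussian order. For the interaction in a square table, about $a$ replicates per group are needed. For the three-factor interaction, no number of replicates suffices.

Independence between endpoints lowers the boundary only until $D$ is of order $k/\psi(\nu)^2$. In a one-way layout with bounded $m$, this happens at $D\asymp\sqrt k$. For the interaction in a square table, independent endpoints do not improve the order beyond logarithms.

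## 5 Conclusion and Outlook

Between-group hypotheses about marginal quantiles can be tested with two observations per group, assuming only continuous marginals. For hierarchical hypotheses with a fixed number of factors, we have identified the detection boundary up to logarithms, jointly in the number of groups, the group size, the null dimension and the dependence between endpoints.

Several questions remain. The logarithmic factors in the two bounds do not match. The critical values come from general inequalities and are conservative, so we claim no advantage over QMANOVA for a few large groups. We do not know whether the optimal rate for interactions is attainable in polynomial time. Hypotheses about averaged main effects with unrestricted interactions are covered by Theorem 3 but not by Theorem 4. Tied data and contrasts between endpoints are not treated.

## A Mathematical Foundation of the Upper Bounds

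We use two bounds of Hoeffding (1963). A centred variable $Z$ with values in an interval of length $l$ satisfies $Ee^{tZ}\le e^{t^2l^2/8}$. A sum of independent such variables, with lengths $l_j$, exceeds $y>0$ with probability at most $\exp(-2y^2/\sum l_j^2)$.

In this section, $C$ denotes absolute constants.

**Lemma 8.** *On a space of dimension $\nu$, any $M$ affine functions generate at most $(2M+1)^\nu$ sign vectors in $\{-1,0,1\}^M$.*

*Proof.* Let $f(M,\nu)$ be the maximal number. Each sign class is convex. A new nonconstant function splits a class only if the class meets its zero hyperplane, and then into at most three parts. Hence

$$
f(M,\nu)\le f(M-1,\nu)+2f(M-1,\nu-1).
$$

Since $f(0,\nu)=f(M,0)=1$, the claim follows by induction. ∎

The next lemma bounds the increments of the degenerate part of $U_\ell$, uniformly in $m$. Its proof uses the standard decoupling argument for quadratic forms (Vershynin, 2018, Chapter 6).

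**Lemma 9.** *Let $Y_1,\dots,Y_m$ be independent and uniform on $[0,1]$, and put $\xi_j(u)=\mathbf 1\{Y_j\le u\}-u$. For $u,u^*\in[0,1]$, let*

$$
R=\frac1{m-1}\sum_{j\ne j'}\{\xi_j(u)\xi_{j'}(u)-\xi_j(u^*)\xi_{j'}(u^*)\}.
$$

*Then $Ee^{tR}\le\exp(Ct^2|u-u^*|)$ for $|t|\le1/6$.*

*Proof.* Put $\xi_j^\pm=\xi_j(u)\pm\xi_j(u^*)$. The mixed terms cancel by symmetry, so $R=(m-1)^{-1}\sum_{j\ne j'}\xi_j^-\xi_{j'}^+$. For a uniformly random subset $I\subset\{1,\dots,m\}$, this gives

$$
R=E_I\Big[\frac4{m-1}H_I\sum_{j'\notin I}\xi_{j'}^+\Big],\qquad H_I=\sum_{j\in I}\xi_j^-.
$$

The variables $\xi_j^+$ are centred and have a range of length at most two. Jensen's inequality, followed by Hoeffding's bound conditionally on $I$ and $(Y_j)_{j\in I}$, yields

$$
Ee^{tR}\le Ee^{\beta H_I^2},\qquad \beta=\frac{8mt^2}{(m-1)^2}\le\frac{32t^2}m\le\frac1m.
$$

Let $\phi(y)=Ee^{y\xi_1^-}$. The variable $\xi_1^-$ is centred, has a range of length at most one, and has variance at most $|u-u^*|$. Therefore

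$$
1\le\phi(y)\le e^{y^2/8},\qquad \phi(y)-1\le\tfrac12|u-u^*|y^2e^{|y|}.
$$

Let $Z$ be standard normal. Using $\phi^m\le1+m(\phi-1)\phi^m$, $2\beta\le1$ and $m\beta\le1$, we obtain

$$
Ee^{\beta H_I^2}\le E\phi(\sqrt{2\beta}Z)^m
\le1+m\beta|u-u^*|\,E\big[Z^2e^{|Z|+Z^2/4}\big].
$$

The last expectation is finite and $m\beta\le32t^2$. ∎

For the rest of this section, fix an endpoint and omit $\ell$. The variables $Y_{ij}=F_i(X_{ij})$ are independent and uniform. Almost surely,

$$
\mathbf 1\{X_{ij}\le t\}=\mathbf 1\{Y_{ij}\le F_i(t)\}\quad\text{for all }t,
$$

because $F_i$ is flat at only countably many levels. For $u\in[0,1]^k$, put

$$
\xi_{ij}(u)=\mathbf 1\{Y_{ij}\le u_i\}-u_i,\qquad
Q[u]=\frac1{m-1}\sum_i\sum_{j\ne j'}\xi_{ij}(u)\xi_{ij'}(u).
$$

Write $Q(\theta)$ for $Q[u]$ at $u=(F_i(\theta_i))_i$. The population versions of $B$ and $N$ are

$$
\bar B(\theta)=m\max_{v\in V}\sum_i\operatorname{sgn}(v_i)\{F_i(\theta_i)-p\},
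\qquad
\bar N(\theta,\theta')=m\sum_i|F_i(\theta_i)-F_i(\theta_i')|.
$$

The argument for (2) also gives

$$
\bar N(\theta,\theta')\le\bar B(\theta)+\bar B(\theta'),\qquad\theta,\theta'\in V.
\tag{4}
$$

We shall also use that changing one indicator changes $B$ by at most one and $U$ by at most two.

**Lemma 10.** *Fix $\theta^*\in V$ and $x\ge1$, and let $G=\nu\log(2kn+1)+x$. There is an absolute constant $C_0$ such that, with probability at least $1-5e^{-x}$, all $\theta\in V$ satisfy*

$$
|B(\theta)-\bar B(\theta)|\le C_0(\sqrt{nG}+G),
\tag{5}
$$

$$
U(\theta)\ge\tfrac12\lambda(\theta)+Q(\theta^*)-C_0\Big\{G+\sqrt{G\bar N(\theta,\theta^*)/m}\Big\}.
\tag{6}
$$

*Proof.* All quantities depend on $\theta$ only through $u=(F_i(\theta_i))_i$. We use square brackets for their obvious extensions to $u\in[0,1]^k$. Let $u^*$ correspond to $\theta^*$, and define the deterministic set

$$
\mathcal A=\big\{(\lfloor nF_i(\theta_i)\rfloor/n)_i:\theta\in V\big\}.
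$$

Its elements are determined by comparing each $\theta_i$ with the finite values among $F_i^{-1}(1/n),\dots,F_i^{-1}(1)$. Lemma 8 gives $|\mathcal A|\le(2kn+1)^\nu=e^{G-x}$. The same bound holds for the number of vectors $\operatorname{sgn}(v)$ with $v\in V$.

For fixed $u\in\mathcal A$, we record four estimates.

(a) Let $M[u]$ count the pairs $(i,j)$ with $u_i<Y_{ij}\le u_i+1/n$. Since $Ee^{M[u]}\le e^{e-1}$, we have $M[u]\le G+2$ except with probability $e^{-G}$.

(b) For fixed $v\in V$, Hoeffding's inequality gives $|\sum_{i,j}\operatorname{sgn}(v_i)\xi_{ij}(u)|\le\sqrt{nG}$ except with probability $2e^{-2G}$.

(c) Expanding the products gives

$$
U[u]=\lambda[u]+2\sum_{i,j}(u_i-p)\xi_{ij}(u)+Q[u].
$$

By Hoeffding's inequality, the middle term is at least $-\sqrt{2G\lambda[u]}\ge-\lambda[u]/2-G$, except with probability $e^{-G}$.

(d) Put $W=\sum_i|u_i-u_i^*|$. By independence and Lemma 9,

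$$
Ee^{-t(Q[u]-Q[u^*])}\le e^{Ct^2W},\qquad 0\le t\le1/6.
$$

Markov's inequality with $t=\min(1/6,\sqrt{G/W})$ gives $Q[u]\ge Q[u^*]-C(G+\sqrt{GW})$ except with probability $e^{-G}$.

By a union bound, (a)–(d) hold for all $u\in\mathcal A$ and all sign vectors with probability at least $1-5e^{-x}$. On this event, (5) and (6) hold on $\mathcal A$.

Now round an arbitrary $(F_i(\theta_i))_i$ down to $\mathcal A$. By (a), at most $G+2$ indicators change. Hence $B$ changes by at most $G+2$ and $U$ by at most $2G+4$. Moreover, $\bar B$ and $\bar N$ change by at most one and $\lambda$ by at most two. Enlarging the constant completes the proof. ∎

## B Mathematical Foundation of the Lower Bounds

Let Assumption 2 hold and put $p_0=\min(p,1-p)$. In this section, constants depend only on $p$ and $K$.

**Blocks and cubes.** Choose $S\in\mathcal S$ for which $g=\dim V_S$ is largest. Then $g\le\nu\le2^Kg$. The level combinations of $S$ divide the groups into $g$ *blocks* of size $b=k/g$. Every vector that is constant on blocks belongs to $V$.

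Arrange the levels of each factor in disjoint ordered pairs, leaving out at most one level. Choosing one pair per factor gives a *cube* of $2^K$ groups. The cubes are disjoint. The *first group* of a cube is the one using the first level of every pair. The first groups lie in $g'$ blocks, each containing $b'$ of them, where

$$
g'=\prod_{s\in S}\lfloor a_s/2\rfloor\ge3^{-K}g,\qquad
b'=\prod_{s\notin S}\lfloor a_s/2\rfloor\ge3^{-K}b.
$$

For a cube $I$, let $A_I(v)$ be the alternating sum of $v$ over $I$, that is, its $K$-fold difference. Every member of $\mathcal S$ omits a factor, so $A_I$ vanishes on $V$.

**Lemma 11.** *Suppose that each $F_i$ is supported on an interval and has density at least $p_0/2$ there. Let $q$ be the vector of their $p$-quantiles. Then*

$$
\inf_{\theta\in V}m\sum_i\{F_i(\theta_i)-p\}^2\ge c\,m\sum_I\min\{A_I(q)^2,1\}.
$$

*Proof.* We have $|F_i(t)-p|\ge(p_0/2)\min(|t-q_i|,1)$. For $\theta\in V$, we also have $A_I(q-\theta)=A_I(q)$. Each cube therefore contains a group with $|q_i-\theta_i|\ge2^{-K}|A_I(q)|$. Sum over the disjoint cubes. ∎

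**Hidden concentrated groups.** For a small constant $\varepsilon>0$, set

$$
h=\frac{\varepsilon}{\sqrt{bm}},\qquad
\eta=\tfrac12\min\{1,(m/b)^{1/4}\},\qquad
\mu_0=h,\qquad \mu_1=h/\eta.
$$

Direct substitution gives

$$
\mu_1\ge2\mu_0,\qquad m\mu_1^2\le4\varepsilon^2,\qquad b\eta\ge\tfrac12,\qquad
n\eta\mu_1^2=\frac{\varepsilon^2g}{\eta}\ge\varepsilon^2\psi(g).
\tag{7}
$$

For $|x|\le1$ and $\mu\in\{\mu_0,\mu_1\}$, let $F^{x,\mu}$ be uniform on each of the intervals $[-1,0]$, $(0,h]$ and $(h,1+h]$, with respective masses

$$
p-x\mu,\qquad\mu,\qquad1-p-\mu+x\mu.
$$

For $\varepsilon\le p_0/8$, its density is at least $p_0/2$ on its support. Its $p$-quantile is

$$
q(x,\mu)=
\begin{cases}
xh,&x\ge0,\\
-|x|\mu/(p+|x|\mu),&x<0.
\end{cases}
\tag{8}
$$

For $x\ge0$, the quantile does not depend on $\mu$. The function $y/(p+y)$ has derivative at least $p$ on $[0,1-p]$, so

$$
|q(x,\mu_1)-q(x,\mu_0)|\ge p|x|\mu_1/2\qquad\text{for }x<0.
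\tag{9}
$$

Give a group *type* $\mu_1$ with probability $\eta$ and type $\mu_0$ otherwise. Then draw its $m$ observations from $F^{x,\mu}$. Let $r_x$ be their joint density after averaging over the type. It is a polynomial in $x$ and thus extends to complex arguments $z$, with $\int r_z=1$.

**Lemma 12.** *For sufficiently small $\varepsilon$ and all complex $|z|\le2$,*

$$
\int\frac{|r_z-r_0|^2}{r_0}\le\frac{C\varepsilon^2}b.
$$

*Proof.* Let $f_e$ be the joint density for type $\mu_e$ at $x=0$, where $e\in\{0,1\}$. At $z$, this density is multiplied by

$$
\Lambda_e=\prod_{j=1}^m\{1+z\mu_eu_e(X_j)\}.
$$

Here $u_e$ equals $-1/p$, $0$ and $1/(1-p-\mu_e)$ on the three intervals.

Under $f_e$, condition on which observations fall into $(0,h]$. For the remaining observations, the variables $u_e(X_j)$ are independent, centred and bounded by $2/p_0$. Consequently, by (7),

$$
E_{f_e}\big[|\Lambda_e-1|^2\,\big|\,\{j:X_j\in(0,h]\}\big]
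\le(1+16\mu_e^2/p_0^2)^m-1\le Cm\mu_e^2.
\tag{10}
$$

We have

$$
r_z-r_0=(1-\eta)f_0(\Lambda_0-1)+\eta f_1(\Lambda_1-1),
$$

and it suffices to bound the contributions of the two terms separately. Since $r_0\ge(1-\eta)f_0$, the first contributes at most $Cmh^2$.

For the second, let $\mathcal E$ be the event that some observation falls into $(0,h]$. Outside $\mathcal E$ we have $f_0\ge f_1$ and hence $r_0\ge f_1$. This part contributes at most $C\eta^2m\mu_1^2=Cmh^2$.

On $\mathcal E$ we use $r_0\ge\eta f_1$. The event has $f_1$-probability at most $\min(1,m\mu_1)$. By (10), its contribution is at most

$$
C\eta m\mu_1^2\min(1,m\mu_1)=Cmh^2\min(1/\eta,\ mh/\eta^2).
$$

If $m\ge b$, then $1/\eta=2$. If $m<b$, then $mh/\eta^2=4\varepsilon$. In both cases the total is at most $Cmh^2=C\varepsilon^2/b$. ∎

**Lemma 13.** *For every integer $J\ge2$, there are probability measures $\pi_0$ on $(0,1)$ and $\pi_1$ on $[-1,1]$ with equal moments of all orders below $J$. Moreover, $\pi_1$ gives mass $1/J$ to a point $x_0\le-1/(2J^2)$.*

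*Proof.* For $s\in\{0,\dots,2J-1\}$, put $y_s=\{1-\cos(s\pi/J)\}/2$ and $x_s=y_s-y_1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $x_s$ when $s$ is uniform on the odd and the even indices, respectively.

We have $y_1=\sin^2(\pi/(2J))\ge J^{-2}$, and $x_s\in(0,1)$ for $s\ne0$. Summing a geometric series gives

$$
\sum_{s=0}^{2J-1}(-1)^s\cos(ls\pi/J)=0,\qquad 0\le l<J.
$$

Every polynomial in $x_s$ of degree below $J$ is a linear combination of these cosines, so the moments agree. ∎

## C Proofs

Constants may change from line to line and depend only on the quantities listed in the respective statement. We write $\bar U(\Theta)=d^{-1}\sum_\ell U_\ell(\theta_\ell)$ and $\bar Q(\Theta)=d^{-1}\sum_\ell Q_\ell(\theta_\ell)$.

### Proof of Theorem 3

**i)** At $\theta_\ell^0$, the $n$ signs of endpoint $\ell$ are independent and centred. Hoeffding's inequality and Lemma 8 give

$$
P\{B_\ell(\theta_\ell^0)>w\text{ for some }\ell\}\le d(2k+1)^\nu e^{-2w^2/n}=\alpha/3.
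\tag{11}
$$

Let $\Theta^0=(\theta_1^0,\dots,\theta_d^0)$ and $\sigma^2=E\hat\sigma^2(\Theta^0)$. The variables $h_{ijj'}(\Theta^0)$ with $j<j'$ are centred and uncorrelated. Hence

$$
\operatorname{Var}\bar U(\Theta^0)=\frac{2m}{m-1}\sigma^2\le4\sigma^2.
\tag{12}
$$

Also, $\hat\sigma^2(\Theta^0)$ is a sum of independent variables in $[0,1]$, so its variance is at most $\sigma^2$. By Chebyshev's inequality, each of the bounds

$$
\bar U(\Theta^0)\le2\tau\sigma,\qquad\hat\sigma^2(\Theta^0)\ge\sigma^2-\tau\sigma
$$

fails with probability at most $\alpha/3$. The second implies $\sigma\le\hat\sigma(\Theta^0)+\tau$.

For $\Theta,\Theta'\in V^d$, let $e_{ij}\in[0,1]$ be the fraction of endpoints at which the signs of $\mathbf X_{ij}$ differ. Then

$$
|h_{ijj'}(\Theta)-h_{ijj'}(\Theta')|^2\le(e_{ij}+e_{ij'})^2\le2(e_{ij}+e_{ij'}).
$$

The triangle inequality for the Euclidean norm therefore gives

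$$
|\hat\sigma(\Theta)-\hat\sigma(\Theta')|\le2\max_\ell\sqrt{N_\ell(\theta_\ell,\theta_\ell')/m}.
\tag{13}
$$

Outside the three exceptional events, $\theta_\ell^0\in\mathcal C_\ell$ for all $\ell$. By (2) and (13),

$$
T\le\bar U(\Theta^0)\le2\tau\{\hat\sigma(\Theta^0)+\tau\}
\le2\tau\{\hat\sigma(\hat\Theta)+2\sqrt{2w/m}+\tau\}.
$$

Thus the test does not reject.

**ii)** Since $\lambda(P)\le n$, the hypothesis with $C\ge1$ implies $L\le n$. Take $x=\log(15d/\alpha)$ in Lemma 10, and let $w'$ be the right-hand side of (5). Then $G\le CL$ and $w+w'\le C\sqrt{nL}$.

Define the deterministic sets

$$
\bar{\mathcal C}_\ell=\{\theta\in V:\bar B_\ell(\theta)\le w+w'\}.
$$

If $\bar{\mathcal C}_\ell$ is nonempty, choose $\theta_\ell^*\in\bar{\mathcal C}_\ell$ with $\lambda_\ell(\theta_\ell^*)\le\inf_{\bar{\mathcal C}_\ell}\lambda_\ell+1$. Otherwise, put $\theta_\ell^*=0$.

With probability at least $1-\alpha/3$, the conclusions of Lemma 10 hold for all endpoints with these centres. On this event $\mathcal C_\ell\subset\bar{\mathcal C}_\ell$. If some $\mathcal C_\ell$ is empty, the test rejects. Otherwise, (2), (4) and (5) imply

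$$
\max\{N_\ell(\hat\theta_\ell,\theta_\ell^*),\ \bar N_\ell(\hat\theta_\ell,\theta_\ell^*)\}\le2(w+w')\le C\sqrt{nL}.
\tag{14}
$$

Put $\Theta^*=(\theta_1^*,\dots,\theta_d^*)$ and $\bar\lambda=d^{-1}\sum_\ell\lambda_\ell(\theta_\ell^*)\ge\lambda(P)$. By (6), (14) and the choice of the centres,

$$
T\ge\bar\lambda/2+\bar Q(\Theta^*)-C\psi(L).
$$

By (13) and (14), the critical value in (3) is at most $2\tau\hat\sigma(\Theta^*)+C\psi(L)$.

It remains to control two statistics at the deterministic point $\Theta^*$. Let $\delta_i\in[-1,1]^d$ and $\Gamma_i$ be the mean and covariance matrix of the sign vector of group $i$ there. As in (12), $\bar Q(\Theta^*)$ is centred and

$$
\operatorname{Var}\bar Q(\Theta^*)\le4d^{-2}\sum_i\operatorname{tr}(\Gamma_i^2)\le4k/D.
\tag{15}
$$

Since $\|\delta_i\|^2\le d$ and $m\ge2$,

$$
E\hat\sigma^2(\Theta^*)=d^{-2}\sum_i\|\Gamma_i+\delta_i\delta_i'\|_F^2
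\le\frac{2k}D+\frac2d\sum_i\|\delta_i\|^2\le\frac{2k}D+\bar\lambda.
$$

Outside two further events of probability at most $\alpha/3$ each, we therefore have

$$
\bar Q(\Theta^*)\ge-2\tau\sqrt{k/D},\qquad\hat\sigma(\Theta^*)\le\tau\sqrt{2k/D+\bar\lambda}.
$$

Then $T$ exceeds the critical value by at least

$$
\bar\lambda/2-C\big\{\sqrt{k/D}+\sqrt{\bar\lambda}+\psi(L)\big\}.
$$

As $\psi(L)\ge1$, this is positive if the constant in the theorem is large enough. ∎

### Proof of Theorem 4

Divide the endpoints into $D$ classes of size $\lfloor d/D\rfloor$ or $\lceil d/D\rceil$. We use distributions whose endpoints are identical within classes and independent between classes. They belong to $\mathcal P_D$, because

$$
\operatorname{tr}\{\Gamma_i(t)^2\}\le D\lceil d/D\rceil^2/16\le d^2/D.
$$

Each class has weight at least $1/(2D)$ in (1).

Put $\gamma=(1-2\alpha)/4$. Suppose that two priors on these distributions satisfy the following conditions:

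- the first is supported on $\mathcal H_0$;
- the second gives probability at least $1-\gamma$ to $\{\lambda(P)\ge t\}$;
- the resulting laws of the data have total variation distance at most $\gamma$.

A level $\alpha$ test then has average power at most $\alpha+\gamma<1-\alpha-\gamma$ under the second prior. Its power must therefore be below $1-\alpha$ at some $P$ with $\lambda(P)\ge t$. It suffices to construct such priors for each of the two terms separately.

**Step 1: the term $\sqrt{k/D}$.** This is the classical random sign construction (Ingster and Suslina, 2003). For $|u|\le p_0/2$, consider the density equal to $p-u$ on $[-1,0]$ and $1-p+u$ on $(0,1]$. Its $p$-quantile is zero for $u=0$ and has modulus at least $|u|$ in general.

Under the null, take $u=0$ everywhere. Under the alternative, give the first group of every cube the value $u=\pm\rho$, with independent fair signs across cubes and classes. Keep $u=0$ elsewhere. Lemma 11 gives $\lambda(P)\ge cmk\rho^2$ for every choice of signs.

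With $z=\rho^2/\{p(1-p)\}$, the $\chi^2$-divergence of the mixture from the null satisfies

$$
1+\chi^2=\Big\{\frac{(1+z)^m+(1-z)^m}2\Big\}^{g'b'D}\le\cosh(mz)^{kD}\le e^{kDm^2z^2/2}.
$$

Choose $m\rho^2=c'/\sqrt{kD}$ with $c'$ small enough that $\rho\le p_0/2$ and $\chi^2\le\gamma^2$. Then the total variation distance is at most $\gamma$, and $\lambda(P)\ge c\sqrt{k/D}$.

For $m=1$, the same formula gives $\chi^2=0$ even at $\rho=p_0/2$. This proves the remark after Corollary 5.

**Step 2: the priors for the second term.** Let $J\ge2$ be the smallest integer with $4gD\,2^{-J}\le\gamma$. Then $J\le C\log(2\nu D)$.

If $gD$ is bounded by a constant, then $\psi(\nu)\le Ck^{1/4}\le C\sqrt{k/D}$, and Step 1 suffices. We may therefore assume that $gD/J$ exceeds a constant of our choice.

For $e\in\{0,1\}$, define the prior $\Pi_e$ as follows. For every class and block, independently draw $x\sim\pi_e$ from Lemma 13. For every class and group, independently draw a type $\mu$ as in Appendix B. Assign the distribution $F^{x,\mu}$. By (8), the quantiles under $\Pi_0$ are constant on blocks. Thus $\Pi_0$ is supported on $\mathcal H_0$.

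**Step 3: the mixtures are close.** Fix $\varepsilon$ so small that the bound of Lemma 12 is at most $1/b$. For one class and one block, write

$$
\frac{r_z^{\otimes b}}{r_0^{\otimes b}}=\sum_l z^lW_l.
$$

For $|z|\le2$, the squared norm of this ratio in $L^2(r_0^{\otimes b})$ is at most $(1+1/b)^b\le e$. Cauchy's formula on $|z|=2$ gives $\|W_l\|_2\le\sqrt e\,2^{-l}$.

The moments of $\pi_0$ and $\pi_1$ agree for $l<J$ and differ by at most two otherwise. The two mixtures for this block therefore have total variation distance at most

$$
\frac12\sum_{l\ge J}2\sqrt e\,2^{-l}\le4\cdot2^{-J}.
$$

Under either prior, the $gD$ pairs of a class and a block are independent. The total distance is thus at most $4gD\,2^{-J}\le\gamma$.

**Step 4: the alternatives are separated.** Among the $g'D$ pairs of a class and a block containing first groups, let $Z$ count those with $x=x_0$. Under $\Pi_1$, we have $Z\sim\mathrm{Bin}(g'D,1/J)$.

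Condition on all values of $x$ and on the types of all groups that are not first groups. Consider a class and a cube $I$ whose first group has $x=x_0$. By (9), the two possible types of this group give values of $A_I(q)$ that differ by at least $p\mu_1/(4J^2)$. Hence

$$
|A_I(q)|\ge\frac{p\mu_1}{8J^2}
\tag{16}
$$

holds with conditional probability at least $\eta$. These events are conditionally independent over the $b'Z$ such pairs of a class and a cube.

Recall that $b'\eta\ge3^{-K}/2$ and that $gD/J$ is large. Apply Chebyshev's inequality first to $Z$ and then to the conditional count. With probability at least $1-\gamma$, at least $g'b'D\eta/(4J)$ pairs satisfy (16). On this event, Lemma 11 and (7) give

$$
\lambda(P)\ge\frac{cm}{D}\cdot\frac{kD\eta}{J}\cdot\frac{\mu_1^2}{J^4}
=\frac{c\,n\eta\mu_1^2}{J^5}
\ge\frac{c\,\psi(\nu)}{\log^5(2\nu D)}.
$$

This completes the proof. ∎

### Proof of Corollary 5

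We have $L\le\nu\log(nd)$ and $\log(nd)\ge1$, so $\psi(L)\le\psi(\nu)\log(nd)$. Also $2\nu D\le nd$. The first assertion now follows from Theorems 3 and 4.

For $d=1$, use the same theorems and observe that $x^{3/4}(k/m)^{1/4}\le A\sqrt k$ is equivalent to $x^3\le A^4n$. ∎

### Proof of Theorem 6

**i)** Here $L=\nu\log n$. If $L>n$, the claim follows from $\lambda_1\le n$. Otherwise, apply Lemma 10 with $\theta^*=\theta_1^0$ and $x=\log(5n)$. Both $G\le CL$ and $w\le C\sqrt{nL}$ hold with absolute constants.

By (11), with probability at least $1-2/n$ the conclusions of the lemma hold and $\theta_1^0\in\mathcal C_1$. Since $\bar B_1(\theta_1^0)=0$, (4) and (5) then give $\bar N_1(\hat\theta_1,\theta_1^0)\le C\sqrt{nL}$. By (6),

$$
Q_1(\theta_1^0)=U_1(\theta_1^0)\ge U_1(\hat\theta_1)\ge\tfrac12\lambda_1(\hat\theta_1)+Q_1(\theta_1^0)-C\psi(L).
$$

Thus $\lambda_1(\hat\theta_1)\le C\psi(L)$. The exceptional event adds at most two to the expectation.

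**ii)** Use the distributions of Appendix B with independent random types. In each block, draw $x$ independently and uniformly from $\{1/4,3/4\}$. By (8), $\mathcal H_0$ holds.

Fix a group $i$ and condition on its type being $\mu_1$. By (10) and Lemma 12, for either value of $x$ the law of its block has $\chi^2$-divergence at most

$$
(1+C\varepsilon^2)(1+C\varepsilon^2/b)^{b-1}-1
$$

from the corresponding law at $x=0$. For small $\varepsilon$, the laws at $x=1/4$ and $x=3/4$ therefore have total variation distance at most $1/2$. The other blocks carry no information about this $x$.

Consequently, the rule that chooses $x=3/4$ when $\tilde\theta_i\ge h/2$, and $x=1/4$ otherwise, errs with conditional probability at least $1/4$. Whenever it errs, $|F^{x,\mu_1}(\tilde\theta_i)-p|\ge\mu_1/4$. Averaging over the type and summing over $i$ shows that the Bayes risk is at least $n\eta\mu_1^2/64$. The claim follows from (7) and $\nu\le2^Kg$. ∎

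### Proof of Theorem 7

**Level.** Fix an endpoint, omit $\ell$, and work on the event $B(\theta^0)\le w$.

Almost surely, no $\theta\in V$ interpolates more than $\nu$ observations. Indeed, any $\nu+1$ interpolated observations would satisfy a fixed nontrivial linear equation, which has probability zero by independence and continuity. The subgradient condition for $\check\theta$ therefore gives

$$
\Big|\sum_i v_iS_i(\check\theta_i)\Big|\le\nu\qquad\text{for all }v\in V\text{ with }\|v\|_\infty\le1.
\tag{17}
$$

Write $i=(i_1,i_2)$ and $\check\theta_i-\theta_i^0=x_{i_1}-y_{i_2}$. We replace these errors by their ranks. Put

$$
\kappa(t)=\frac1{2a_2}\sum_{s=1}^{a_2}\operatorname{sgn}(t-y_s),\qquad v_i=\kappa(x_{i_1})-\kappa(y_{i_2}).
$$

Then $v\in V$, $\|v\|_\infty\le1$ and $\operatorname{sgn}(v_i)=\operatorname{sgn}(\check\theta_i-\theta_i^0)$. Moreover,

$$
v_i=\int_{-1/2}^{1/2}\big[\mathbf 1\{\kappa(x_{i_1})>t\}-\mathbf 1\{\kappa(y_{i_2})>t\}\big]\,dt.
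$$

For each $t$, the integrand is a vector in $V$ with entries in $\{-1,0,1\}$. Hence $|\sum_iv_iS_i(\theta_i^0)|\le w$. Together with (17), this yields

$$
\sum_i|v_i|\,|S_i(\check\theta_i)-S_i(\theta_i^0)|\le w+\nu.
\tag{18}
$$

Fix a row $i_1$ and $\epsilon>0$. If there are columns with $0<v_i\le\epsilon$, choose among them one with the smallest $y_{i_2}$. Every such column contributes at least $1/(2a_2)$ to $\kappa(x_{i_1})-\kappa(y_{i_2})$, so there are at most $2\epsilon a_2$ of them. The same argument applies to negative $v_i$.

Thus at most $4\epsilon k$ groups satisfy $0<|v_i|\le\epsilon$. In groups with $v_i=0$, no sign changes. By (18),

$$
N(\check\theta,\theta^0)\le\inf_{\epsilon>0}\Big\{4\epsilon n+\frac{w+\nu}{\epsilon}\Big\}=4\sqrt{n(w+\nu)}.
$$

It follows that $U(\check\theta)\le U(\theta^0)+8\sqrt{n(w+\nu)}$.

By (11), this holds for all endpoints with probability at least $1-\alpha/3$. By (12) and $\sigma^2\le k$, we have $\bar U(\Theta^0)\le2\tau\sqrt k$ with probability at least $1-\alpha/3$. The level is therefore at most $\alpha$.

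**Power.** As before, the hypothesis implies $L\le n$. Apply Lemma 10 to every endpoint with $\theta^*=0$ and $x=\log(15d/\alpha)$. Use $\bar N\le n$, and apply Chebyshev's inequality with (15) for $D=1$. With probability at least $1-\alpha$,

$$
\frac1d\sum_\ell U_\ell(\check\theta_\ell)\ge\tfrac12\lambda(P)-2\tau\sqrt k-C(L+\sqrt{kL}).
$$

Both subtracted terms and the critical value are at most $Cn^{3/4}L^{1/4}$. The assertion follows. ∎
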